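# The shape and precision of optimal subsidies in the Donor-Recipient Bi-level Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Donor-Recipient Bi-level Knapsack Problem (DR-BKP), a donor subsidises projects and a recipient solves a knapsack problem at the reduced costs. The data are integers, but the subsidies are continuous. We ask how finely the donor has to divide her money. We study the optimistic model in which the recipient's external project costs at least her budget.

We first show that some optimal subsidy is a tariff: the recipient pays for each funded project up to a ceiling, which is a nondecreasing function of its profit to her. With $n$ projects, $d$ distinct recipient profits and external profit $v_0\le1$, it follows that a common denominator of $d\log_2(n/\sqrt d)+O(\log 2d)$ bits suffices. A larger $v_0$ adds $\log_2v_0$ bits. We prove a lower bound with the same leading constant as $d\to\infty$.

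For all large $d\le n$, we also show that $\Omega(d\log n)$ bits can be necessary when every input number is polynomial in $n$. On these instances a smaller denominator reduces the donor's profit from $\lceil n/2\rceil$ to at most 1, even if her budget is multiplied by $n$. The same bounds govern the tolerance in the known single-level formulation, in exact arithmetic.

**Keywords:** Bi-level optimization, Bi-level knapsack problems, Numerical precision, Healthcare economics

## 1. Introduction

The Donor-Recipient Bi-level Knapsack Problem [1, 2] is

$$
\begin{aligned}
\text{maximize}\quad&\mathbf w^T\mathbf x\\
\text{subject to}\quad&\mathbf c^T\mathbf y\le B_d,\quad \mathbf y\in[0,1]^n,\\
&(\mathbf x,x_0)\in\arg\max\Big\{\mathbf v^T\mathbf x+v_0x_0:\ \sum_i c_i(1-y_i)x_i+c_0x_0\le B_r\Big\},
\end{aligned}
$$

where $\mathbf x\in\{0,1\}^n$ and $x_0\in[0,1]$. The donor offers to pay a share $y_i$ of each healthcare project. The recipient then divides her own budget between these projects and a divisible external project. Ties are resolved in the donor's favour.

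**Motivation:** Morton *et al.* [2] treated a recipient who can afford every healthcare project. The donor then lowers the price of each supported project until it is as cost-effective as the external project. Ghatkar *et al.* [1] removed this assumption and gave two algorithms, but no description of the optimal subsidies.

The continuity of $\mathbf y$ is a main difference between their setting and those of the algorithms they adapt [3, 4], which need integer upper level variables. Money, however, is paid in discrete units. Does the donor need the continuity, and if so, how much of it?

The question also concerns the algorithms. They exclude a portfolio that the recipient would prefer by pricing it at least $\epsilon$ above her budget. How small must $\epsilon$ be for this to preserve the optimum?

### 1.1. Contribution

Let $d$ be the number of distinct values among $v_1,\dots,v_n$. As in [1], the data are integers and $c_0\ge B_r$.

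- The cost-effectiveness line of [2] survives as a monotone curve (Theorem 1).
- Some optimal subsidy has a common denominator of at most $\max(v_0,1)(d+1)^{(d+1)/2}(n/d)^d$. Its reciprocal is a valid $\epsilon$ (Theorem 2). The bound does not depend on the sizes of the costs, budgets or healthcare profits.
- For $v_0=1$, the worst case is $(n/\sqrt d)^{(1+o(1))d}$ as $d\to\infty$, uniformly in $n\ge d$ (Theorem 3).
- With data bounded by a suitable fixed polynomial in $n$, the worst case is still $n^{\Theta(d)}$ for all large $d\le n$. Lower precision can cost a factor $n/2$ in profit (Theorem 4), while whole units never cost more than a factor $n$ (Proposition 1).

Section 2 fixes notation and Section 3 proves the upper bounds. Section 4 gives the reduction used for the lower bounds in Sections 5 and 6.

### 1.2. Previous work

Kleinert *et al.* [5] showed that big-M constants are hard to verify in linear bi-level problems. Beck *et al.* [6] showed that a tiny feasibility tolerance can produce arbitrarily large errors when the lower level is continuous and nonconvex.

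**Bi-level knapsack problems:** Caprara *et al.* [7] classified the complexity of three discrete variants. Pferschy *et al.* [8] studied a leader who controls item weights. The closest result is Theorem 3 of [1]. Its proof ties $\epsilon$ to the solver's feasibility tolerance and lets a repaired solution exceed the recipient's budget by that tolerance. We require the budgets to hold exactly. We know of no earlier precision bounds for DR-BKP in this sense.

**Large coefficients:** Håstad [9] and Alon and Vũ [10] proved that threshold functions can require weights $n^{(1/2+o(1))n}$. Theorem 3 adapts this phenomenon, and its instances contain very large numbers. In Theorem 4 the recipient's knapsack has small numbers, and the precision is forced by the interaction of her alternatives. We credit the tools for that construction where they are used.

## 2. Notation and Definitions

Let $I$ be the set of healthcare projects. All data are nonnegative integers, costs are positive, and $c_0\ge B_r$. For a vector $a$ we write $a(T)=\sum_{i\in T}a_i$.

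The *payment* for project $i$ is $s_i=c_iy_i$, and its *price* is $p_i=c_i-s_i$. A portfolio $T\subseteq I$ is *affordable* if $p(T)\le B_r$. For every portfolio put

$$U(T)=v(T)+\lambda\,(B_r-p(T)),\qquad \lambda=v_0/c_0 .$$

For affordable $T$, this is the recipient's profit when she spends the remainder on the external project.

A *solution* is a pair $(s,S)$ with $0\le s\le c$ and $s(I)\le B_d$, where $S$ is a *best response*: it maximises $U$ among affordable portfolios. Let OPT be the largest donor profit $w(S)$ of a solution. Cancelling payments outside $S$ preserves a solution.

**Definition 1.** A solution is *$Q$-integral*, for a positive integer $Q$, if $Qs$ is integral. It is *$\epsilon$-safe* if $p(T)\ge B_r+\epsilon$ for every portfolio $T$ with $U(T)>U(S)$.

With valid big-M constants, formulation (EBKP) of [1] optimises over the $\epsilon$-safe solutions with no payments outside $S$. Every $Q$-integral solution is $(1/Q)$-safe. We therefore prove upper bounds for integrality and lower bounds for safety, and each applies to both notions.

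## 3. Properties of optimal subsidies

The rule of [2] sets $p_i=\min\{c_i,v_i/\lambda\}$ on the funded projects. In general, the linear function can be replaced by a monotone one. The proof combines an exchange argument with a version of the classical quasi-convexity of indirect utility in prices.

**Theorem 1.** *Let $(s,S)$ be a solution with no payments outside $S$. There are a solution $(s',S)$ with the same total payment, also supported on $S$, and a nondecreasing function $f$ such that*

$$p'_i=\min\{c_i,f(v_i)\}\qquad(i\in S).$$

*Proof.* The function $\varphi(t)=\min\{p(T):v(T)\ge t\}$ is nondecreasing. Let $P$ be the set of vectors $p'$ with $0\le p'\le c$, $p'=c$ outside $S$, $p'(S)=p(S)$, and

$$p'(T)\ge\varphi(v(T))\qquad\text{for all }T\subseteq I .$$

This is a polytope containing $p$.

At every $p'\in P$, the portfolio $S$ remains a best response. Indeed, if $T$ is affordable at $p'$, some $T'$ has $v(T')\ge v(T)$ and $p(T')\le p'(T)$. Hence $T$ is worth no more at $p'$ than the affordable portfolio $T'$ was at $p$, while the worth of $S$ is unchanged.

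Choose $p'\in P$ minimising $\sum_i(p'_i)^2$. Suppose that $i,j\in S$ satisfy $v_i\le v_j$ and $p'_j<\min\{p'_i,c_j\}$. Move a small amount $\delta>0$ from $p'_i$ to $p'_j$. Only portfolios $T$ containing $i$ but not $j$ become cheaper, and for these

$$p'(T)-\delta\ \ge\ p'\big((T\setminus\{i\})\cup\{j\}\big)\ \ge\ \varphi(v(T)).$$

The new vector lies in $P$ and has a smaller sum of squares. So no such pair exists, and $f(t)=\max\{p'_i:i\in S,\ v_i\le t\}$, with $\max\emptyset=0$, has the required property. □

### 3.1. An upper bound on precision

Put $\Delta(n,d)=(d+1)^{(d+1)/2}(n/d)^d$. This increases with $n$ and with $d\le n$, and

$$\log_2\Delta(n,d)=d\log_2(n/\sqrt d)+O(\log 2d).$$

**Theorem 2.** *Every instance has a $Q$-integral optimal solution for some $Q\le\max(v_0,1)\Delta(n,d)$. Consequently, (EBKP) has value OPT whenever $0<\epsilon\le1/(\max(v_0,1)\Delta(n,d))$.*

*Proof.* Take an optimal solution of the form in Theorem 1. Partition the projects with positive payment into groups $G_1,\dots,G_g$ of equal recipient profit. The projects in $G_a$ have a common price $f_a$.

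Treat $f_1,\dots,f_g$ as variables, fix the other prices, and add a variable $\mu$. Consider the polytope

$$
\begin{aligned}
&0\le f_a\le\min_{i\in G_a}c_i,\qquad 0\le\mu\le1,\qquad c(S)-B_d\le p(S)\le B_r,\\
&p(T)-\mu\ge B_r\quad\text{for each originally unaffordable }T,\\
&p(T)-p(S)\ge c_0\,(v(T)-v(S))/v_0\quad\text{for each originally affordable }T.
\end{aligned}
$$

Omit the last family if $v_0=0$. Every point with $\mu>0$ gives a solution with portfolio $S$. The original prices give such a point, so some vertex has $\mu>0$.

This vertex solves a nonsingular system of $g+1$ equations with integer coefficients. Entries in column $a$ have absolute value at most $|G_a|$, and those in the column of $\mu$ at most 1. By Hadamard's inequality, the absolute determinant is at most

$$(g+1)^{(g+1)/2}\prod_a|G_a|\le\Delta(n,d),$$

because the sizes of all $d$ profit classes have product at most $(n/d)^d$. The right-hand sides are multiples of $1/\max(v_0,1)$, and Cramer's rule finishes the proof. □

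The factor $v_0$ is needed in the bound on $Q$. Take two projects with recipient profits $1$ and $v_0-1$, and let all costs, budgets and donor profits be 1. Both projects are funded exactly when $s=(1-1/v_0,\,1/v_0)$.

**Proposition 1.** *Some 1-integral solution has donor profit at least $\mathrm{OPT}/n$.*

*Proof.* We may assume $\mathrm{OPT}>0$. Take an optimal $(s,S)$ and a project $i\in S$ with largest $w_i$. Pay $\min\{c_i,B_d\}$ for $i$ and nothing else. If $i$ becomes free, it can be added to any best response. Otherwise $S$ is no dearer than before, and no portfolio without $i$ is cheaper than before. In both cases some best response contains $i$. □

## 4. Reduction from packing systems

A *packing system* has a finite set $N$ of items with positive integer *labels* $\ell_i$, and *rows* $(t_j,b_j)$ for $j=1,\dots,J$. The $t_j$ and $b_j$ are positive integers, with $t_j<\Lambda:=\ell(N)$. Its value is

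$$\tau=\sup\{x(N):\ x\ge0,\ \ x(K)\le b_j\text{ whenever }K\subseteq N\text{ and }\ell(K)=t_j\}.$$

It has *excess* $\eta$ if $\tau=\beta+\eta$ with $\beta$ an integer and $0<\eta<1$. Averaging $x$ over items with equal labels preserves feasibility and $x(N)$.

**Lemma 1.** *Take a packing system with excess $\eta$ and $d'$ distinct labels, and integers $h\ge2$ and $\gamma\ge1$. There is a DR-BKP instance with $v_0=1$ such that:*

1. *it has $|N|+J+h+4$ projects and at most $d'+J+5$ distinct recipient profits;*
2. *its data are bounded by a fixed polynomial in $\Lambda,\max_jb_j,h,\gamma$;*
3. *$\mathrm{OPT}=h$, but for $\epsilon>\eta$ every $\epsilon$-safe solution has donor profit at most 1, even if the donor may spend $\gamma B_d$.*

*Proof.* Add $h$ *target* items of label $\Lambda+1$, and the row $(\Lambda+1,1)$. The old rows involve no target, and the new row constrains exactly the single targets. The value therefore rises by $h$, and every constrained set contains at most one target. From now on $N,J,\Lambda,\tau,\beta$ refer to the enlarged system.

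Set $(t_0,b_0)=(\Lambda+1,1)$ and

$$Z=2\Lambda+1,\quad B_d=\beta+1,\quad L=(\gamma+1)B_d+1,\quad B_r=LZ-B_d,\quad c_0=B_r+1 .$$

The projects are as follows.

| Project | Label | Cost | Recipient profit |
|---|---|---|---|
| item $i\in N$ | $\ell_i$ | $L\ell_i$ | $3\ell_i$ |
| anchor $z$ | $\Lambda+1$ | $L(\Lambda+1)$ | $3(\Lambda+1)$ |
| rival $r_j$, $0\le j\le J$ | $Z-t_j$ | $L(Z-t_j)-B_d+b_j$ | $3(Z-t_j)+1$ |
| fallback | $Z$ | $B_r$ | $3Z-1$ |

The donor's profit is 1 on targets and 0 elsewhere. Claims 1 and 2 follow, using $\beta\le|N|\max_j b_j$.

*Best responses.* Allow payments totalling at most $\gamma B_d$. Call the anchor, the fallback and $r_1,\dots,r_J$ *large*. Any two large projects have total label above $Z$.

A portfolio of label above $Z$ has a subset of label above $Z$ in which at most two projects cost less than $L$ times their label. To see this, take two large projects if possible, and otherwise the whole portfolio. The price of this subset is at least $L(Z+1)-2B_d-\gamma B_d>B_r$. Thus affordable portfolios have label at most $Z$, and so contain at most one rival.

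The external project contributes less than 1. An affordable portfolio of label below $Z$ therefore has $U<3Z-1$ and loses to the fallback, which is always affordable. So every best response has label $Z$.

A portfolio of label $Z$ contains exactly one large project, since the other labels sum to $2\Lambda$. The possibilities are:

- the fallback alone;
- $S^*=N\cup\{z\}$, with cost $B_r+B_d$ and recipient profit $3Z$;
- the *rival portfolios* $\{z,r_0\}$ and $K\cup\{r_j\}$, where $j\ge1$, $K\subseteq N$ and $\ell(K)=t_j$. The one containing $r_j$ has cost $B_r+b_j$ and recipient profit $3Z+1$.

Only $S^*$ contains more than one target. It is a best response exactly when it is affordable and no rival portfolio is.

*The optimum.* Take an optimal packing $x$ and $\theta<1$ with $\theta\tau>\beta$. Pay $\theta x_i$ for each item and $\beta+1-\theta\tau<1$ for the anchor. The total is $B_d<L$, so no payment exceeds the corresponding cost. Now $S^*$ is affordable and no rival portfolio is. Hence $\mathrm{OPT}=h$.

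*Safety.* In any solution $(s,S^*)$, the payments on $N$ form a feasible packing, so $s(N)\le\beta+\eta$. Affordability gives $s(N)+s_z\ge\beta+1$, and hence $s_z\ge1-\eta$. For $T=\{z,r_0\}$ we obtain

$$p(T)\le B_r+1-s_z\le B_r+\eta,\qquad p(S^*)\ge B_r+1-s_z-\eta .$$

Thus $U(T)-U(S^*)\ge1-\lambda\eta>0$, and the solution is not $\epsilon$-safe for $\epsilon>\eta$. □

## 5. Lower bound for general data

**Theorem 3.** *For all sufficiently large $d$ and all $n\ge d$, there is an instance with at most $n$ projects, at most $d$ distinct recipient profits and $v_0=1$ that has no $\epsilon$-safe optimal solution for*

$$\epsilon>(n/\sqrt d)^{-(1-o(1))d}.$$

*The $o(1)$ term depends only on $d$.*

*Proof.* Paley [11] constructed a Hadamard matrix of order $r+1$ for each prime $r\equiv3\pmod4$. By the prime number theorem for progressions, there is such a matrix $H$ of order $m\ge16$ with $2m\le d-28$ and $2m=(1-o(1))d$. Its entries are $\pm1$, and $H^TH$ is $m$ times the identity. Negate rows so that its last column is all ones. Put

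$$k=\left\lfloor\frac{n-28}{2m}\right\rfloor\ge\frac n{2d},\qquad \rho=\frac{k^2m}4\ge4 .$$

Take $k$ items of each of the labels

$$a_i=8\rho^{\,i-1},\qquad a'_i=\tfrac k2(Ha)_i\qquad(1\le i\le m).$$

Add two items of label $a_0=\frac k2\sum_{i\ge1}a_i$, two of label $a'_0=\frac k2\sum_{i\ge1}a'_i$, and 17 *units* of label 1. Matrix products involve only the indices $1,\dots,m$. All labels are integers, and they are positive because $a_m>a_1+\dots+a_{m-1}$.

The total $\Lambda$ is odd. Use the single row $(t,1)$ with $t=(\Lambda-1)/2$. The vector $\ell/t$ is feasible, so $\tau>2$.

Consider any feasible vector with total $2+\eta$, where $\eta>0$. Average it over copies, and write $x_i$, $x'_i$ and $e$ for its values on the three families.

Set one unit aside, and suppose the other items are given signs for which the signed sum of labels is zero. Both sides then have label $t$. Their values are at most 1 each and sum to $2+\eta-e$. Hence $\eta\le e$, every item has value at most 1, and the signed sum of values has absolute value at most $e$.

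Put $G=k\sum_{i\ge1}x_i-2x_0$ and $G'=k\sum_{i\ge1}x'_i-2x'_0$. Signs on the first family can produce $G$, $G-2x_i$ or $k(Hx)_j$. In the last case the two items of label $a_0$ get opposite signs. The second family similarly produces $\pm G'$, $G'-2x'_j$ or $k(H^Tx')_i$. The 16 remaining units produce $0$ or $16e$. So all of the following are signed sums:

$$G\pm G',\qquad k(Hx)_j+G'-2x'_j,$$

$$k(H^Tx')_i+G-2x_{i+1}\quad(i<m),\qquad 16e+G-2x_1+G'.$$

Each vanishes on the labels, so each has absolute value at most $e$. The first pair gives $|G|+|G'|\le e$. The others then give

$$\big|x'_j-\tfrac k2(Hx)_j\big|\le e,\qquad \big|x_{i+1}-\tfrac k2(H^Tx')_i\big|\le e,\qquad x_1\ge7e .$$

It follows that $x_{i+1}\ge\rho x_i-(km/2+1)e$. Since $km/2+1\le2\rho+1\le3(\rho-1)$, we have $x_{i+1}-3e\ge\rho(x_i-3e)$. Therefore

$$1\ge x_m\ge4\rho^{\,m-1}e\ge4\rho^{\,m-1}\eta .$$

The system thus has excess at most $\rho^{-(m-1)}$, and

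$$(m-1)\log\rho\ge(1-o(1))\,\tfrac d2\,\big(\log(n^2/d)-O(1)\big)=(1-o(1))\,d\log(n/\sqrt d).$$

Lemma 1 with $h=2$ gives $2mk+28\le n$ projects and at most $2m+9\le d$ recipient profits. □

## 6. Lower bound for small data

**Theorem 4.** *There are constants $\kappa,\kappa'>0$ and $d_0$ with the following property. For all $n\ge d\ge d_0$, some instance has at most $n$ projects, at most $d$ distinct recipient profits, $v_0=1$, all data at most $n^{\kappa'}$, and $\mathrm{OPT}=\lceil n/2\rceil$. For $\epsilon>n^{-\kappa d}$, every $\epsilon$-safe solution of this instance has donor profit at most 1, even if the donor may spend $nB_d$.*

We obtain small labels from moments, following the idea behind Chow's theorem [12]. Place the items at points of $\{0,\dots,W\}^r$, where $r\le7$ and $W\ge1$. Define the *moment label* of an item as the integer whose digits in base $|N|W^6+1$ are the values, at its point, of all monomials of degree at most 6.

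These labels are positive and polynomially bounded in $|N|$ and $W$. Adding them produces no carries. So two sets with equal labels have equal size and equal sums of every polynomial of degree at most 6.

Call a set *isolated* if no other set has its label. If $K$ consists of all items at which a nonnegative polynomial of degree at most 6 vanishes, then $K$ is isolated. Indeed, a set with the same label is contained in $K$ and has the same size.

### 6.1. Few distinct profits

**Lemma 2.** *For integers $q\ge2$ and odd $g\ge1$, there is a packing system with $g(q+1)$ items, $g$ distinct labels, $g$ rows and excess $q^{-g}$. Its numbers are polynomially bounded in $gq$.*

*Proof.* Place $q+1$ items at each of the points $1,\dots,g$ on a line, and use moment labels. For $a<g$, let $K_a$ consist of $q$ items at $a$ and one at $a+1$. Let $K_g$ consist of $q$ items at $g$. Use the rows $(\ell(K_a),b_a)$, with $b_a=1$ for odd $a$ and $b_a=q$ for even $a$.

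A set with the label of $K_a$ has the same sums of $1$, $\pi-a$ and $(\pi-a)^2$ over its points $\pi$. It therefore has the same number of items at each point. After averaging, the problem is to maximise $(q+1)\sum_ax_a$ subject to $x\ge0$ and

$$qx_a+x_{a+1}\le b_a\quad(1\le a\le g),\qquad x_{g+1}=0 .$$

All these constraints are tight when $x_a=q^{a-g-1}$ for odd $a$ and $x_a=1-q^{a-g-1}$ for even $a$. Combining them with the nonnegative multipliers $1-(-1/q)^a$ gives the objective, so this point is optimal. Its value is $\sum_ab_a+x_1=\sum_ab_a+q^{-g}$. □

The experiments in [1] use $\epsilon=10^{-2}$ and $\epsilon=10^{-4}$. Apply Lemma 1 with $h=2$ to $(q,g)=(5,3)$ and $(4,7)$. In exact arithmetic, (EBKP) then misses the optimum at these tolerances on instances with 27 and 48 projects, respectively. This says nothing about the random instances tested in [1].

### 6.2. Many distinct profits

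When $d$ is proportional to $n$, Lemma 2 gives only $\Omega(n)$ bits. To gain the factor $\log n$, we need isolated sets whose incidence matrix has a large determinant. We must then make that determinant the denominator of a single variable.

Geometric incidence matrices with large spectra are familiar from range searching [13]. The following version has a short proof.

**Lemma 3.** *Let $m=q^6$ with $q\ge2$. There are integers $\sigma(a)$ such that the $0/1$ matrix $E$, indexed by $a,\xi\in\{0,\dots,q-1\}^6$ and with $E_{a\xi}=1$ exactly when $a\cdot\xi=\sigma(a)$, satisfies $|\det E|\ge(q/6)^m$.*

*Proof.* Let $\omega$ be a primitive $q$-th root of unity. The matrix $(\omega^{a\cdot\xi})$ has orthogonal rows, so its absolute determinant is $q^{3m}$. Row $a$ is a sum of at most $6q^2$ vectors of the form $\omega^\sigma\mathbf 1[a\cdot\xi=\sigma]$. Expanding the determinant by multilinearity gives at most $(6q^2)^m$ terms. One has absolute value at least $(q/6)^m$. □

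Next we remove common divisors with small multipliers, a device from integer linear algebra [14]. We use a theorem of Iwaniec [15]: given $r$ primes, every interval of $O(r^2\log^2(r+1))$ consecutive integers contains one divisible by none of them. By the Chinese remainder theorem, we may instead avoid any one prescribed residue class for each prime.

**Lemma 4.** *Let $m$ be sufficiently large, and let $C$ be a nonsingular integer $m\times m$ matrix with entries of absolute value at most $2^{m^3}$. There is an integer matrix $R$, with entries of absolute value at most $m^9$, such that $|\det(C+R)|\ge|\det C|$ and the first $m-1$ columns of $C+R$ are independent modulo every prime.*

*Proof.* We treat columns $j=1,\dots,m-1$ in turn, changing each entry at most once. Suppose the first $j-1$ columns are independent modulo every prime. The quotient $F$ of $\mathbb Z^m$ by these columns is then free, of rank at least 2. The image $u$ of column $j$ is nonzero, and it suffices to make it divisible by no prime in $F$.

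Let $e_1,\dots,e_r$ be the nonzero images of the unit vectors. They generate $F$, so we can order them with $e_1$ not parallel to $u$. For $l=1,\dots,r$ we replace $u$ by $u+te_l$, changing the corresponding entry by an integer $t$ chosen as follows.

Assume $u$ and $e_l$ are independent. The first $j$ columns, together with the corresponding unit vector, have a nonzero minor $\delta$ of order $j+1$. This minor is unchanged by the replacement, so every prime dividing $u+te_l$ divides $\delta$. All entries remain at most $2^{m^3+1}$ in absolute value, so $\delta$ has $O(m^4)$ prime factors.

A prime that does not divide both $u$ and $e_l$ divides $u+te_l$ for at most one residue class of $t$. By Iwaniec's theorem, every interval of length $O(m^8\log^2m)$ contains a $t$ avoiding all these classes.

The determinant is affine in $t$, so for one sign of $t$ its absolute value does not decrease. If $l<r$, at most one $t$ makes $u+te_l$ parallel to $e_{l+1}$. Two disjoint intervals of the correct sign therefore supply a $t$ meeting all these requirements, with $|t|\le m^9$.

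A prime dividing the new $u$ divides both the old $u$ and $e_l$. A prime dividing the final $u$ would thus divide every generator of $F$, which is impossible. □

**Lemma 5.** *For sufficiently large $q$ and $m=q^6$, there is a packing system with $O(m^3)$ items and rows, all numbers at most $m^{O(1)}$, and excess at most $(q/6)^{-m^3}$.*

*Proof.* *A large denominator.* Take $E$ from Lemma 3. The entries of $C=(-E)^{m^2}$ have absolute value at most $m^{m^2}\le2^{m^3}$. Take $R$ from Lemma 4 and put

$$D=|\det(C+R)|\ge(q/6)^{m^3}.$$

The group $\Gamma=\{u\in(\mathbb R/\mathbb Z)^m:(C+R)u=0\}$ has order $D$. The map $u\mapsto u_m$ is injective on $\Gamma$. Otherwise its kernel would contain an element of prime order, giving a dependence among the first $m-1$ columns modulo that prime. The image is therefore the subgroup of order $D$ in $\mathbb R/\mathbb Z$, and some $u\in\Gamma$ has $u_m=1/D$.

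*A $0/1$ system.* Introduce vectors $x^0,\dots,x^{m^2}$ of $m$ variables each, with equations

$$x^t+Ex^{t-1}=0\qquad(1\le t\le m^2).\tag{1}$$

A *gate* is a new variable $\zeta$ with an equation $\zeta+\zeta'=0$ or $\zeta+\zeta'+\zeta''=0$, where $\zeta',\zeta''$ are distinct earlier variables. Negating, copying, adding and doubling each take $O(1)$ gates. Using binary expansions, compute all coordinates of $x^{m^2}+Rx^0$ with $O(m^2\log m)$ gates. Add $m$ equations setting these outputs to zero.

This gives a square $0/1$ system $Ax=0$ of order $M=O(m^3)$. Over both $\mathbb R$ and $\mathbb R/\mathbb Z$, its solutions correspond bijectively to those of $(C+R)x^0=0$. Hence $A$ is nonsingular, and $u$ extends to a vector $x^*\in(0,1]^M$ with $b=Ax^*$ integral. Number the variables so that $x^*_1=1/D$. Let $K_j$ be the support of row $j$, and note that $1\le b_j\le M$.

*Labels.* Place $x^t_\xi$ at $(t,\xi)\in\mathbb Z^7$. Place the gates at $(t,0)$ for successive $t>m^2$, and use moment labels.

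Every set of one, two or three variables is the zero set of a product of squared distances, and so is isolated. Writing points as $\pi=(\pi_0,\pi')$, the support of row $a$ in (1) is the zero set of

$$\|\pi-(t,a)\|^2\,\big((\pi_0-t+1)^2+(a\cdot\pi'-\sigma(a))^2\big).$$

Thus $\{1\}$ and all the $K_j$ are isolated.

Add an item 0 whose label is one more than the sum of the others, and let $N=\{0,\dots,M\}$. The sets above remain isolated, and therefore so are their complements in $N$.

*The packing system.* Since $A$ is nonsingular, there are reals $\alpha_j$ with $x_1=\sum_j\alpha_jx(K_j)$ identically. Evaluating at $x^*$ gives $\sum_j\alpha_jb_j=1/D$. Put $\beta=M+1$ and impose

$$x(K_j)\le b_j\ \ \text{if }\alpha_j\ge0,\qquad x(N\setminus K_j)\le\beta-b_j\ \ \text{if }\alpha_j<0,\qquad x(N\setminus\{1\})\le\beta .$$

By isolation, each of these constraints is expressed exactly by one row.

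Suppose a feasible $x$ has total $\beta+\eta$ with $\eta>0$. Then $x(K_j)\ge b_j+\eta$ whenever $\alpha_j<0$, and $x_1\ge\eta$. Hence

$$\eta\le x_1=\sum_j\alpha_jx(K_j)\le\sum_j\alpha_jb_j=1/D .$$

Conversely, let $\chi$ be the indicator vector of $\{j:\alpha_j<0\}$. Use $x^*+\eta A^{-1}\chi$ on items $1,\dots,M$, and choose $x_0$ to make the total $\beta+\eta$. For small $\eta>0$, this vector is nonnegative and satisfies every constraint. So $\beta<\tau\le\beta+1/D$. □

*Proof of Theorem 4.* We apply Lemma 1 with $h=\lceil n/2\rceil$ and $\gamma=n$, taking $d_0$ sufficiently large.

If $d\le\sqrt n$, use Lemma 2 with $q=\lfloor n/(2d)\rfloor$ and the largest odd $g$ satisfying $2g+5\le d$. There are at most $3n/4+d+5\le n$ projects and at most $d$ recipient profits. The excess is $q^{-g}=n^{-\Omega(d)}$.

If $d>\sqrt n$, use Lemma 5 with the largest $q$ for which the items and rows together number at most $d/4$. There are at most $d/4+n/2+5\le n$ projects and at most $d/4+5\le d$ recipient profits. Here $m^3=q^{18}=\Theta(d)$, so the excess is $d^{-\Omega(d)}=n^{-\Omega(d)}$.

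In both cases the data are bounded by a fixed polynomial in $n$. □

## 7. Conclusion

Under the assumptions of [1], optimal aid can be described by a list of projects and a monotone tariff with at most $d$ levels. For polynomially bounded data and large $d$, the common denominator of the payments needs $\Theta(d\log n)$ bits in the worst case. Restricting the donor to whole units loses a worst-case factor between $n/2$ and $n$ for large $n$. The continuous variables of DR-BKP therefore cannot be replaced by a grid of polynomial resolution, and Theorem 2 supplies an explicit tolerance that is always valid.

Two questions remain. We have determined the leading constant for unrestricted data, but only the order of growth for polynomial data. Also, the exponent $\kappa'$ in our construction is large, and we do not know how small it can be.
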